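# How Many Subsamples Does Truthfulness Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Subsampled Smooth Calibration Error (SSCE) of Haghtalab, Qiao, Yang and Zhao averages the smooth calibration error over all $2^T$ subsets of the time horizon. This averaging makes truthful prediction optimal up to a constant factor. We determine how many subsets are needed for such a guarantee.

If the subsets are fixed in advance, the answer is $\Theta(T)$. With fewer than $cT/\log T$ subsets, a strategic forecaster can have zero error while the truthful one has $\Omega(\sqrt T)$, just as with no subsampling. With $CT/\log T\le m\le T$ subsets, the best truthfulness ratio is $2^{\Theta(T/m)}$ up to constant factors. If the subsets may depend on past outcomes, the answer is still $\Theta(T)$. If they may depend on past *forecasts*, it drops to $\frac12\log_2T\pm O(1)$, and the best ratio with $m\ge6$ subsets is $\Theta(1+\sqrt T/2^m)$.

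## 1 Introduction

A forecaster who is judged by calibration can profit from lying: after an unlucky run, they can misreport a few predictable outcomes to cancel the accumulated bias. Haghtalab, Qiao, Yang and Zhao [HQYZ24] showed that the standard calibration measures all reward this behavior. Their remedy, the SSCE, evaluates the smooth calibration error [KF08] on every subset of the $T$ steps and takes the average. No forecaster can cancel the bias on all subsets at once, and the truthful forecaster comes within a constant factor of the optimum. We call this factor the *truthfulness ratio*.

In practice, one would average over a short list of sampled subsets. A fresh, secret sample reproduces the SSCE in expectation. However, a benchmark that publishes its scoring code and random seed also publishes its list, and the forecaster then faces a different calibration measure. *How long must a public list of subsets be for the resulting measure to be truthful?*

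We also allow each subset to be selected online by a *checking rule*, as is customary in the study of calibration [SSV03, FRST11]. An *$m$-list* consists of $m$ such rules with weights, and it measures the weighted average of their smooth calibration errors (Definition 2.1). The answer to our question depends on what the rules may observe. It comes in three parts, summarized in Table 1. Logarithms are base 2 unless written $\ln$.

| Type of rules | Rules needed for a constant ratio | Best ratio with $m$ rules |
|---|---|---|
| Fixed subsets | $\Theta(T)$ | $\infty$ for $m\le\frac{T}{10\log T}$; $\ 2^{\Theta(T/m)}$ for $\frac{21T}{\log T}\le m\le T$ |
| Outcome-aware | $\Theta(T)$ | $\Omega(\sqrt{T/m})$ |
| Forecast-aware | $\frac12\log T\pm O(1)$ | $\Theta(1+\sqrt T/2^m)$ for $m\ge6$ |

*Table 1: The number of rules needed for truthfulness. The SSCE uses $2^T$ fixed subsets.*

**Part I: Linearly many fixed subsets are necessary and sufficient.** An $a$-$b$ *truthfulness gap* is a distribution on which the optimal error is at most $a$ while the truthful forecaster's error is at least $b$. The plain smooth calibration error has a $0$-$\Omega(\sqrt T)$ gap. We show that this entire gap survives until the list has order $T/\log T$ subsets, however they are chosen.

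**Theorem 1.1.** *For all sufficiently large $T$:*

*(a) If $m\le T/(10\log T)$, every fixed $m$-list has a $0$-$\Omega(\sqrt T)$ truthfulness gap.*

*(b) Every fixed $m$-list has truthfulness ratio $\Omega(2^{T/(10m)})$.*

*(c) If $21T/\log T\le m\le T$, some fixed $m$-list has truthfulness ratio $2^{O(T/m)}$.*

Short lists fail even on independent fair coins. For that distribution, the threshold is $\Theta(\sqrt T)$ subsets (Theorem 4.1).

**Part II: Observing the outcomes does not shorten the list.** A natural checking rule might select the days that follow a rainy day, or the days on which rain is declared likely. We call a rule *outcome-aware* if it depends only on the past outcomes and the current forecast. A constant ratio still requires $\Omega(T)$ such rules.

**Theorem 1.2.** *Every outcome-aware $m$-list has an $O(\sqrt m)$-$\Omega(\sqrt T)$ truthfulness gap.*

**Part III: Observing past forecasts shortens it exponentially.** A *forecast-aware* rule may also depend on the earlier forecasts.

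**Theorem 1.3.** *Every forecast-aware $m$-list has a $2^{m-2}$-$\Omega(\sqrt T)$ truthfulness gap. Conversely, for every $m\ge6$ there is an explicit forecast-aware $m$-list with truthfulness ratio $O(1+\sqrt T/2^m)$.*

This determines the number of rules up to an additive constant. Our rules do not need to know $T$, and they use $O(m)$ arithmetic operations per step. Their weights have entropy at most two bits. An evaluator who secretly draws one rule and scores only that subset therefore needs two bits of secret entropy, whereas drawing one subset for the SSCE takes $T$ bits.

All of our constructions keep the other guarantees of the SSCE. They are complete and sound, and a deterministic forecaster achieves error $2\sqrt T$ against any adversary (Appendix B).

### 1.1 Related Work

**Truthful calibration measures.** The closest work is [HQYZ24], whose definitions we use. Qiao and Zhao [QZ25] apply the same average over $2^T$ subsets to step calibration. Hartline, Hu and Wu [HHW25] obtain exact truthfulness in the batch setting. Gokul et al. [GHHUW26] rule out exact truthfulness in the sequential setting, and achieve ratio $1+o(1)$ by thresholding a calibration error and adding a squared loss. Their measure is not an average of calibration checks, so our lower bounds do not apply to it. To our knowledge, the number of checks that truthfulness requires has not been studied.

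**Checking rules.** Work on checking rules [SSV03, FRST11] and multicalibration [HKRR18] asks how well a forecaster can do on a given family of subsets. Collina et al. [CLNR26] prove lower bounds on such rates using groups that keep the forecasts near the truth on a particular hard instance. Our lists must instead make truthful prediction competitive on every distribution, including those with very little variance. We use early stopping and an affine test function, both of which appear in lower bounds for smooth calibration [QZ24, JG26].

**Discrepancy and embeddings.** We draw on partial coloring and the entropy method [Bec81, Spe85], the self-balancing walk [ALS21], and the compressible-vector decomposition [RV08]. The scale $T/\log T$ is familiar from coin weighing [ER63]. Embeddings of $\ell_2^T$ into $\ell_1$ by sign matrices [LPRTV05] would give a constant ratio with $O(T)$ subsets. They need at least $T$ rows, so they do not reach the range $m<T$ of Theorem 1.1(c).

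**Balancing games.** Part III is related to the Pusher–Chooser games of [Spe77]; see also [BL25]. Bárány [Bár24] forces square-root growth in a planar game with restricted directions by moving along tangents to a lens-shaped body. Lemma 8.1 is a variant of this tangent strategy for arbitrary real step sizes.

## 2 Preliminaries

**Sequential prediction.** Outcomes $x\in\{0,1\}^T$ are drawn from a distribution $\mathcal D$ known to the forecaster. The forecast $p_t\in[0,1]$ is a function of $x_{<t}$. The truthful forecaster predicts $p_t^\star=\Pr[x_t=1\mid x_{<t}]$. We write
$$r_t=x_t-p_t,\qquad N=N(x,p)=\#\{t:|r_t|\ge1/2\}.$$

**Lists of checking rules.** Let $\mathcal F$ be the set of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$. For $S\subseteq[T]$, let
$$\mathsf{smCE}_S(x,p)=\sup_{f\in\mathcal F}\sum_{t\in S}f(p_t)r_t .$$
We omit the subscript when $S=[T]$. A checking rule decides whether $t\in S$. It is *fixed* if the decision depends only on $t$, *outcome-aware* if it is a function of $(x_{<t},p_t)$, and *forecast-aware* if it is a function of $(x_{<t},p_{\le t})$. Each class contains the previous one.

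**Definition 2.1.** An *$m$-list* consists of checking rules $S_1,\dots,S_m$ and a probability vector $\mu$ such that $\sum_i\mu_i\mathbb 1[t\in S_i]\ge1/2$ for all $t$, $x$ and $p$. Its calibration measure is
$$\mathsf{CM}(x,p)=\sum_{i=1}^m\mu_i\,\mathsf{smCE}_{S_i}(x,p).$$

The coverage condition prevents a list from ignoring steps. Replacing $1/2$ by a smaller positive constant changes only the hidden constants in our results. The smooth calibration error is a fixed $1$-list, and the SSCE is a fixed $2^T$-list.

**Truthfulness.** Let $\mathsf{err}^\star(\mathcal D)=\mathbb E[\mathsf{CM}(x,p^\star)]$, and let $\mathsf{OPT}(\mathcal D)$ be the infimum of $\mathbb E[\mathsf{CM}(x,p)]$ over all forecasters. The *truthfulness ratio* is the least $\alpha$ such that $\mathsf{err}^\star(\mathcal D)\le\alpha\,\mathsf{OPT}(\mathcal D)$ for every $\mathcal D$, or $\infty$ if there is none. This is $(\alpha,0)$-truthfulness in the sense of [HQYZ24].

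**Two facts about test functions.** In the Hilbert space $\mathbb R\oplus L^2[0,1]$, let $\phi(p)=(1,\mathbb 1_{[0,p)})$. Then $\|\phi(p)\|^2\le2$ and $\|\phi(p)-\phi(q)\|^2=|p-q|$. Every $f\in\mathcal F$ satisfies
$$f(p)=\langle g_f,\phi(p)\rangle,\quad\text{where } g_f=(f(0),f')\text{ and }\|g_f\|\le\sqrt2. \tag{1}$$
Next, the test $f(p)=p-1/2$ has $f(p_t)r_t=|r_t|/2-r_t^2$. Hence, for every $S$,
$$\sum_{t\in S}|r_t|\le2\sum_{t\in S}r_t^2+2\,\mathsf{smCE}_S. \tag{2}$$

**Lists from sign matrices.** A matrix $A\in\{\pm1\}^{n\times T}$ with $n\le T$ defines a fixed $(n+1)$-list. It puts weight $1/2$ on $[T]$ and weight $1/(2n)$ on each $S_i=\{t:A_{it}=1\}$. Write $|z|_A=\|Az\|_1/n$. Since $A_{it}=2\cdot\mathbb 1[t\in S_i]-1$,
$$|r|_A\le\Gamma:=\frac1n\sum_{i=1}^n\sup_{f\in\mathcal F}\sum_tA_{it}f(p_t)r_t\le4\,\mathsf{CM}. \tag{3}$$
For a universal constant $K\ge1$, a uniformly random $A$ has operator norm at most $K\sqrt T$ with probability at least $0.9$ [Ver18, Theorem 4.4.5]. In that case,
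$$|z|_A\le K\sqrt{T/n}\,\|z\|_2\quad\text{for all }z\in\mathbb R^T. \tag{4}$$

## 3 Technical Overview

**Reducing truthfulness to discrepancy.** Section 5 proves two bounds on the truthful error that hold for every list. The first shows that a list has ratio $O(1/\delta)$ whenever $\mathsf{CM}\ge\delta\sqrt N$ pointwise. The second shows that the truthful error is $\Omega(\sqrt T)$ whenever $\mathcal D$ has entropy $\Omega(T)$. To defeat a list, it thus suffices to find $2^{\Omega(T)}$ outcome sequences on which one forecaster is nearly balanced on every listed subset.

**Fixed subsets.** The bias of a subset can be described to accuracy $\varepsilon\sqrt T$ with about $\log(1/\varepsilon)$ bits. Many sequences therefore share a description when $m\log(1/\varepsilon)\ll T$, and their differences are balanced. The converse is harder, because the residual vector $r$ is real-valued and $m<T$ linear measurements have a kernel. We use the Lipschitz tests to isolate narrow bins of forecasts. Within a bin the residuals are nearly two-valued, which allows a union bound.

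**Outcome-aware rules.** Differences are no longer useful, since changing the outcomes changes the subsets. However, the forecaster can erase a step by predicting its outcome exactly, and this does not affect which later steps are selected. A likelihood-ratio argument shows that erasing $T/20$ steps balances at least half of all sequences.

**Forecast-aware rules.** These rules know the current bias. With one real weight $w_t\in[-1,1]$, they can steer the point $(\sum r_t,\sum w_tr_t)$ so that a residual of either sign pushes it outward. Our subsets are the binary digits of $w_t$. Precision $1/\sqrt T$ suffices, which accounts for the $\frac12\log T$ rules.

## 4 Warmup: The Fair Coin Case

Let $\mathcal D$ be uniform on $\{0,1\}^T$, and let $\xi_t=x_t-1/2$. For a fixed list, Khintchine's inequality and the coverage condition give $\mathsf{err}^\star=\Theta(\sum_i\mu_i\sqrt{|S_i|})=\Theta(\sqrt T)$. The next theorem shows that truthful prediction can be competitive on this distribution exactly when $m=\Omega(\sqrt T)$.

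**Theorem 4.1.** *Every fixed $m$-list with $m\le\sqrt T$ has $\mathsf{OPT}(\mathcal D)=O((mT)^{1/3})$. For $2\le m\le T$, some fixed $m$-list has $\mathsf{OPT}(\mathcal D)=\Omega(\min\{m,\sqrt T\})$.*

*Proof.* For the first claim, let $v_t=(\sqrt{\mu_i}\,\mathbb 1[t\in S_i])_{i\le m}$, so that $\|v_t\|\le1$. Let $\eta=(m/T^2)^{1/3}\le T^{-1/2}$. Starting from $R_0=0$, set
$$u_t=\eta\langle R_{t-1},v_t\rangle,\qquad R_t=R_{t-1}+(\xi_t-u_t)v_t,$$
and predict $1/2+u_t$, clipped to $[0,1]$. The vector $R_t$ has mean zero, and its covariance satisfies
$$\Sigma_t=(I-\eta v_tv_t^\top)\Sigma_{t-1}(I-\eta v_tv_t^\top)+v_tv_t^\top/4.$$
Since $(I-\eta v_tv_t^\top)^2\preceq I-\eta v_tv_t^\top$, induction gives $\Sigma_t\preceq I/(4\eta)$. Thus $u_t$ is a linear combination of independent signs with variance at most $\eta/4$. By Hoeffding's inequality, clipping ever occurs with probability at most $2Te^{-1/(2\eta)}$. This event contributes $O(1)$ to the expected error.

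Without clipping, write $f(p_t)r_t=f(\frac12)r_t+(f(p_t)-f(\frac12))(\xi_t-u_t)$. Then (1) gives
$$\mathsf{CM}\le\|R_T\|+\sum_tu_t^2+\sqrt2\sum_i\mu_i\Big\|\sum_{t\in S_i}\xi_t\big(\phi(p_t)-\phi(\tfrac12)\big)\Big\|.$$
Each inner sum is a martingale whose $t$-th increment has squared norm at most $|u_t|$. The expectation of the right side is therefore $O(\sqrt{m/\eta}+\eta T+\eta^{1/4}\sqrt T)=O((mT)^{1/3})$.

For the second claim, take a sign matrix with $n=m-1$ rows that satisfies (4). Consider a forecaster with expected error $E$, and write $u_t=p_t-1/2$. The test $f(p)=1/2-p$ shows that $\mathbb E\|u\|_2^2\le\mathbb E[\mathsf{smCE}]\le2E$. Since $\xi=r+u$, Khintchine's inequality, (3) and (4) give
$$\sqrt{T/8}\le\mathbb E|\xi|_A\le4E+K\sqrt{2ET/n}.$$
Hence $E=\Omega(\min\{n,\sqrt T\})$. ∎

## 5 Bound the Error of the Truthful Forecaster

Write $\sigma_t^2=p_t^\star(1-p_t^\star)$. The first lemma is an inequality of Davis type [Dav70]. It extends the comparison with $\sqrt N$ in [HQYZ24] to adaptively chosen subsets.

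**Lemma 5.1.** *For every list, every $\mathcal D$ and every forecaster, $\mathsf{err}^\star(\mathcal D)\le8\,\mathbb E\sqrt{N(x,p)}$. In particular, a list with $\mathsf{CM}\ge\delta\sqrt N$ for all $(x,p)$ has truthfulness ratio at most $8/\delta$.*

*Proof.* Run the given forecaster and the truthful one on the same outcomes. Let $n_t=\mathbb 1[|x_t-p_t|\ge1/2]$ and $N_t=\sum_{s\le t}n_s$. At least one value of $x_t$ makes $n_t=1$, so $\mathbb E[n_t\mid x_{<t}]\ge\sigma_t^2$.

Fix a rule, and let $y_t$ indicate whether it selects step $t$ in the truthful run. Since $y_t$ is a function of $x_{<t}$, the process $M_t=\sum_{s\le t}y_s(x_s-p_s^\star)\phi(p_s^\star)$ is a martingale. By (1), the truthful error on this rule is at most $\sqrt2\|M_T\|$.

We have $\mathbb E[\|M_t\|^2-\|M_{t-1}\|^2\mid x_{<t}]\le2\sigma_t^2$. As $N_t$ is nondecreasing,
$$\mathbb E\frac{\|M_T\|^2}{\sqrt{1+N}}\le\mathbb E\sum_t\frac{\|M_t\|^2-\|M_{t-1}\|^2}{\sqrt{1+N_{t-1}}}\le2\,\mathbb E\sum_t\frac{n_t}{\sqrt{1+N_{t-1}}}\le4\,\mathbb E\sqrt N.$$
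When $N\ge1$ we have $1+N\le2N$. The Cauchy–Schwarz inequality then gives $\mathbb E[\|M_T\|\mathbb 1[N\ge1]]\le2^{5/4}\,\mathbb E\sqrt N$.

For the remaining event, use $\mathbb E[|x_t-p_t^\star|\mid x_{<t}]=2\sigma_t^2$:
$$\mathbb E\big[\|M_T\|\mathbb 1[N=0]\big]\le\sqrt2\,\mathbb E\sum_t\mathbb 1[N_{t-1}=0]\,|x_t-p_t^\star|\le2\sqrt2\,\mathbb E\sum_t\mathbb 1[N_{t-1}=0]\,n_t.$$
The last expectation is $\Pr[N\ge1]\le\mathbb E\sqrt N$. Since $\sqrt2(2^{5/4}+2\sqrt2)<8$, averaging over the rules proves the lemma. ∎

**Lemma 5.2.** *If $\mathcal D$ has entropy at least $\kappa T$ bits, then every list has $\mathsf{err}^\star(\mathcal D)\ge\kappa^3\sqrt T/23$.*

*Proof.* The binary entropy function satisfies $h(q)\le2\sqrt{q(1-q)}$. The chain rule gives $\kappa T\le2\,\mathbb E\sum_t\sigma_t$, so $\mathbb E\sum_t\sigma_t^2\ge\kappa^2T/4$ by Cauchy–Schwarz.

Draw $i\sim\mu$ independently of $x$, and let $X=\sum_{t\in S_i}(x_t-p_t^\star)$ in the truthful run. The constant tests give $\mathsf{err}^\star\ge\mathbb E|X|$. Given $i$, this sum is a martingale, so the coverage condition gives $\mathbb EX^2\ge\kappa^2T/8$. The Azuma–Hoeffding bound $\Pr[|X|\ge s]\le2e^{-2s^2/T}$ gives $\mathbb EX^4\le T^2$. By Hölder's inequality,
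$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\kappa^3\sqrt T/23.\qquad∎$$

## 6 Fixed Subsets

### 6.1 The Lower Bound

*Proof of Theorem 1.1(a) and (b).* We may assume that $m\le T/34$. This holds in (a), and otherwise (b) is trivial because the ratio is at least 1. Let
$$\Delta=\big\lceil5\sqrt T\cdot2^{-T/(10m)}\big\rceil\le\sqrt T.$$
Call $d\in\{0,\pm1\}^T$ *balanced* if $|\sum_{t\in S_i}d_t|\le\Delta-1$ for every $i$.

For a uniform $y\in\{0,1\}^T$, let $Y_i(y)=\lfloor\Delta^{-1}\sum_{t\in S_i}y_t\rfloor$. Its standard deviation is at most $\sqrt T/(2\Delta)+1/2\le\sqrt T/\Delta$. An integer random variable with variance $s^2$ has entropy at most $\frac12\log(2\pi e(s^2+1/12))$. So $Y_i$ has entropy at most $\log(5\sqrt T/\Delta)\le T/(10m)$, and $Y=(Y_1,\dots,Y_m)$ has entropy at most $T/10$.

Let $y'$ be an independent copy of $y$. By Jensen's inequality, $\Pr[Y(y)=Y(y')]\ge2^{-T/10}$. Thus $d=y-y'$ is balanced with at least this probability.

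The support of $d$ is a uniform subset of $[T]$, and its signs are uniform given the support. The support has size below $T/5$ with probability at most $e^{-0.18T}\le2^{-T/10-1}$. Hence there is a set $P$ with $|P|\ge T/5$ such that at least a $2^{-T/10-1}$ fraction of the vectors with support $P$ are balanced. This gives at least $2^{T/20}$ balanced vectors with support $P$.

Draw $d$ uniformly from these vectors. Let $x_t=(1+d_t)/2$ on $P$, and $x_t=0$ elsewhere. By Lemma 5.2, $\mathsf{err}^\star=\Omega(\sqrt T)$. The forecaster who predicts $1/2$ on $P$ and $0$ elsewhere has, on every $S_i$, error at most
$$(\Delta-1)/2\le\tfrac52\sqrt T\cdot2^{-T/(10m)}.$$
This proves (b). If $m\le T/(10\log T)$, then $\Delta=1$ and the error is zero, which proves (a). ∎

### 6.2 The Upper Bound

Let $n=m-1$ and $L=T/n$. The hypothesis of Theorem 1.1(c) gives $1\le L\le(\log T)/20$. Set
$$\rho=\frac1{272K\sqrt L},\qquad\delta=\rho\,2^{-8L-3},\qquad J=\lceil256K^2L/\delta^2\rceil.$$
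Both $1/\delta$ and $J$ are $2^{O(L)}$. We prove the following lemma in Appendix A.

**Lemma 6.1.** *For all sufficiently large $T$, some $A\in\{\pm1\}^{n\times T}$ satisfies (4) and has $|z|_A\ge\delta\|z\|_2$ for every $q\in\{0,1/J,\dots,1\}$ and every $z\in\{0,-q,1-q\}^T$.*

*Proof of Theorem 1.1(c).* Use the list defined by this matrix. By Lemma 5.1, it suffices to show that $\mathsf{CM}\ge2^{-O(L)}\sqrt N$ for all $(x,p)$.

Note that $\|r\|_2^2\ge N/4$. If $\mathsf{smCE}\ge\|r\|_2^2$, then $\mathsf{CM}\ge N/8\ge\sqrt N/8$. Otherwise (2) gives $\|r\|_1\le4\|r\|_2^2$, which we assume from now on.

*Choose the bins.* We integrate over thresholds, as in [HHW25]. Let
$$F_i(s)=\sum_tA_{it}r_t\mathbb 1[p_t>s],\qquad G(s)=\frac1n\sum_i|F_i(s)|.$$
Testing row $i$ with $f(p)=\int_0^p\operatorname{sgn}F_i(s)\,ds$ shows that $\int_0^1G\le\Gamma$. We can therefore pick $s_j\in[(j-\frac34)/J,(j-\frac14)/J]$ for $j=1,\dots,J$ with $\sum_jG(s_j)\le2J\Gamma$.

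These points cut $[0,1]$ into bins $I_0=[0,s_1]$, $I_j=(s_j,s_{j+1}]$ for $0<j<J$, and $I_J=(s_J,1]$. Let $r^j_t=r_t\mathbb 1[p_t\in I_j]$. By the triangle inequality and (3),
$$\sum_j|r^j|_A\le|r|_A+2\sum_jG(s_j)\le5J\Gamma\le20J\cdot\mathsf{CM}. \tag{5}$$

*Round within each bin.* Let $u^j_t=(p_t-j/J)\mathbb 1[p_t\in I_j]$ and $u=\sum_ju^j$. Clearly $|u_t|\le1/J$. Also $|u_t|\le4\min\{p_t,1-p_t\}\le4|r_t|$. Indeed, the minimum equals $|u_t|$ in the two outer bins and is at least $1/(4J)$ in the others. Hence
$$\|u\|_2^2\le4\|r\|_1/J\le16\|r\|_2^2/J. \tag{6}$$

*Combine the bins.* Lemma 6.1 applies to $z=r^j+u^j$ with $q=j/J$. Together with (4), it gives
$$\delta\|r^j\|_2\le|r^j+u^j|_A+\delta\|u^j\|_2\le|r^j|_A+2K\sqrt L\,\|u^j\|_2.$$
Take the Euclidean norm over $j$, and apply (5) and (6):
$$\delta\|r\|_2\le20J\cdot\mathsf{CM}+8K\sqrt{L/J}\,\|r\|_2\le20J\cdot\mathsf{CM}+\tfrac\delta2\|r\|_2.$$
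Therefore $\mathsf{CM}\ge\delta\sqrt N/(80J)$, as required. ∎

## 7 Outcome-Aware Rules

The main step is to show that a martingale in $\mathbb R^m$ can be brought close to the origin by deleting a small fraction of its increments.

**Lemma 7.1.** *There is a universal $c_0>0$ such that the following holds for $m\le c_0T$. Let $z_1,\dots,z_T$ be independent uniform signs, and let $v_t\in\mathbb R^m$ be a function of $z_{<t}$ with $\|v_t\|\le1$. With probability at least $1/2$, some $P\subseteq[T]$ has $|P|\ge19T/20$ and $\|\sum_{t\in P}z_tv_t\|\le3\sqrt m$.*

*Proof.* Define $\psi(u)=u$ for $u\le0$ and $\psi(u)=\ln(2-e^{-u})$ for $u\ge0$. This function is concave, its derivative is 2-Lipschitz with values in $(0,1]$, and
$$e^{\psi(u)}+e^{\psi(-u)}=2. \tag{7}$$
The standard inequality for concave functions with a 2-Lipschitz derivative, applied at $u$ and $0$, gives
$$\psi(u)-u\psi'(u)\ge(1-\psi'(u))^2/4. \tag{8}$$
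Let $\ell=\ln(T/m)$, which is at least 2 for small $c_0$, and let $\lambda=1/\ell$. Put $G(\theta)=\sum_t\psi(\langle\theta,z_tv_t\rangle)$. Let $\hat\theta$ maximize $G(\theta)-\lambda\|\theta\|^2/2$, and call the maximum $\Psi$.

*Bound $\Psi$.* We use a Gaussian mixture, following [KN04]. By (7), $\mathbb E\,e^{G(\theta)}=1$ for each fixed $\theta$. Let $Z$ be the average of $e^{G(\theta)}$ over $\theta\sim\mathcal N(0,I/\lambda)$. Then $\mathbb EZ=1$, so $Z\le2$ with probability at least $1/2$. We work on this event.

Let $V=\sum_tv_tv_t^\top$. The gradient of the objective vanishes at $\hat\theta$, so its value at $\hat\theta+\zeta$ is at least $\Psi-\frac12\zeta^\top(\lambda I+2V)\zeta$. Integrating over $\zeta$ gives $Z\ge e^\Psi\det(I+2V/\lambda)^{-1/2}$. Since $\operatorname{tr}V\le T$, the AM–GM inequality bounds the determinant by $(1+2\ell e^\ell)^m\le e^{2\ell m}$. Thus $\Psi\le\ln2+m\ell\le2m\ell$.

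*Find a fractional solution.* Let $u_t=\langle\hat\theta,z_tv_t\rangle$ and $a_t=\psi'(u_t)\in(0,1]$. The vanishing of the gradient says that $\sum_ta_tz_tv_t=\lambda\hat\theta$. Consequently,
$$\Psi=\sum_t\big(\psi(u_t)-u_t\psi'(u_t)\big)+\lambda\|\hat\theta\|^2/2.$$
By (8), we obtain $\sum_t(1-a_t)^2\le4\Psi\le8m\ell$ and $\|\sum_ta_tz_tv_t\|^2\le2\lambda\Psi\le4m$.

*Round it.* Move $a$ to a vertex of the polytope of points in $[0,1]^T$ that have the same values of $\sum_ta_tz_tv_t$ and $\sum_ta_t$. At most $m+1$ coordinates of this vertex are fractional. Independent unbiased rounding changes the vector sum by expected squared norm at most $(m+1)/4$, so some rounding changes it by at most $\sqrt m$.

Let $P$ be the support of that rounding. Then $\|\sum_{t\in P}z_tv_t\|\le3\sqrt m$. By Cauchy–Schwarz, $T-|P|\le\sqrt{8m\ell T}+m+1$, which is at most $T/20$ when $c_0$ is small enough. ∎

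*Proof of Theorem 1.2.* If $m>c_0T$, the uniform distribution gives the gap by Lemmas 5.1 and 5.2. Suppose that $m\le c_0T$.

Let $z_t=2x_t-1$. Let the $i$-th coordinate of $v_t$ be $\sqrt{\mu_i}$ if rule $i$ selects step $t$ given $x_{<t}$ and $p_t=1/2$, and $0$ otherwise. Lemma 7.1 assigns a set $P(x)$ to each of at least $2^{T-1}$ sequences $x$.

Classify these sequences by the set $P(x)$ and by the values of $x$ outside it. There are at most $2^{(h(1/20)+1/20)T}\le2^{0.34T}$ classes, so one class has at least $2^{T/2}$ members. Let $\mathcal D$ be uniform on this class, and let $P$ be its common set. Lemma 5.2 gives $\mathsf{err}^\star(\mathcal D)=\Omega(\sqrt T)$.

The outcomes outside $P$ are deterministic under $\mathcal D$. The strategic forecaster predicts them exactly, and predicts $1/2$ on $P$. Steps outside $P$ have zero residual. Because the rules ignore past forecasts, $v_t$ describes their decisions at every $t\in P$. Therefore
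$$\mathsf{CM}=\frac12\sum_i\mu_i\Big|\sum_{t\in P\cap S_i}z_t\Big|\le\frac12\Big\|\sum_{t\in P}z_tv_t\Big\|\le\frac32\sqrt m.\qquad∎$$

## 8 Forecast-Aware Rules

### 8.1 The Lower Bound

*Proof of Theorem 1.3, the lower bound part.* Consider the forecaster who always predicts $1/2$. Define the *pattern* of step $t$ as the set of rules that select it in this run. The pattern is a function of $x_{<t}$.

We define $\mathcal D$ step by step. If the residuals of the earlier steps with the current pattern sum to zero, let $x_t$ be a fair coin. Otherwise they sum to $\pm1/2$, and we choose $x_t$ to bring the sum back to zero.

Each rule belongs to at most $2^{m-1}$ patterns, so this forecaster has error at most $2^{m-2}$ on every rule. Within each pattern, random and deterministic steps alternate, starting with a random one. Hence $\mathcal D$ has entropy at least $T/2$, and Lemma 5.2 gives $\mathsf{err}^\star(\mathcal D)=\Omega(\sqrt T)$. ∎

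### 8.2 The Upper Bound

We measure progress in the plane by the norm
$$\Lambda(U,W)=|W|+\sqrt{U^2+W^2}.$$
It satisfies $\Lambda^2-2\Lambda|W|=U^2$ and $\max\{|U|,2|W|\}\le\Lambda\le|U|+2|W|$. Define
$$w^*(U,W)=-\operatorname{sgn}(W)\,U/\Lambda(U,W)\in[-1,1],$$
with the conventions $\operatorname{sgn}(0)=1$ and $w^*(0,0)=0$.

**Lemma 8.1.** *For all real $U,W,r$, with $w^*=w^*(U,W)$, we have $\Lambda(U+r,W+w^*r)^2\ge\Lambda(U,W)^2+r^2$.*

*Proof.* The claim is immediate at the origin. Otherwise, let $U',W',\Lambda'$ denote the new values. We have $|W'|\ge\operatorname{sgn}(W)W'=|W|-Ur/\Lambda$, and so
$$U'^2+2\Lambda|W'|\ge U^2+r^2+2\Lambda|W|=\Lambda^2+r^2.$$
Substituting $U'^2=\Lambda'^2-2\Lambda'|W'|$ gives $(\Lambda'-\Lambda)(\Lambda'+\Lambda-2|W'|)\ge r^2$. The second factor lies in $[\Lambda,\Lambda+\Lambda']$ and is positive. Hence $\Lambda'\ge\Lambda$ and $\Lambda'^2-\Lambda^2\ge r^2$. ∎

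**The list.** Let $k=m-2\ge4$ and $H=4^k/128\ge2$. Let $\tau$ be the first time at which $\sum_{s\le\tau}|r_s|\ge H$, or $T$ if there is no such time. Start from $U_0=W_0=0$. At each step $t\le\tau$:

1. Choose signs $\epsilon_{t,1},\dots,\epsilon_{t,k}$ such that $w_t=\sum_{j=1}^k2^{-j}\epsilon_{t,j}$ is within $2^{-k}$ of $w^*(U_{t-1},W_{t-1})$. This is possible because such sums are exactly the odd multiples of $2^{-k}$ in $(-1,1)$.
2. After observing $r_t$, set $U_t=U_{t-1}+r_t$ and $W_t=W_{t-1}+w_tr_t$.

The $m$ rules are:

- $[T]$, with weight $1/2$;
- $S_0=[\tau]$, with weight $(1+2^{-k})/4$;
- $S_j=\{t\le\tau:\epsilon_{t,j}=1\}$, with weight $2^{-j}/4$, for $j=1,\dots,k$.

Each rule decides on step $t$ using only $(x_{<t},p_{<t})$. The weights arise by merging atoms of the distribution $(1/2,1/4,1/8,\dots)$, so their entropy is at most two bits.

*Proof of Theorem 1.3, the upper bound part.* Fix $(x,p)$ with $N\ge1$. Let $R=\sum_{t\le\tau}|r_t|$ and $B=\sum_{t\le\tau}r_t^2$. The definition of $\tau$ gives
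$$1/2\le\min\{H,N/2\}\le R\le H+1\le4^k/64.$$

Write $\Lambda_t=\Lambda(U_t,W_t)$. Since $\Lambda$ is 2-Lipschitz in $W$, Lemma 8.1 gives
$$\Lambda_t\ge\sqrt{\Lambda_{t-1}^2+r_t^2}-2^{1-k}|r_t|.$$
The map $a\mapsto\sqrt{a^2+r_t^2}$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. Induction on $t$ therefore yields
$$\Lambda_\tau\ge\sqrt B-2^{1-k}R\ge\sqrt B-\sqrt R/4. \tag{9}$$

Let $b_j=\sum_{t\in S_j}r_t$, so that $|b_j|\le\mathsf{smCE}_{S_j}$. We have $U_\tau=b_0$ and $W_\tau=\sum_{j=1}^k2^{-j}(2b_j-b_0)$. Thus
$$\Lambda_\tau\le3|b_0|+4\sum_{j=1}^k2^{-j}|b_j|\le16\,\mathsf{CM}. \tag{10}$$

If $B\ge R/4$, then (9) and (10) give $\mathsf{CM}\ge\sqrt R/64$. If $B<R/4$, then (2) gives $\mathsf{smCE}_{S_0}\ge R/4$, and so $\mathsf{CM}\ge R/16\ge\sqrt R/64$. In both cases, since $N\le T$,
$$\mathsf{CM}\ge\frac1{64}\sqrt{\min\{H/T,1/2\}}\cdot\sqrt N.$$
By Lemma 5.1, the truthfulness ratio is $O(1+\sqrt{T/H})=O(1+\sqrt T/2^m)$. ∎

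## 9 Discussion

The lower bounds in Theorems 1.1–1.3 are not specific to smooth calibration. Their strategic forecasters predict either $1/2$ or the exact outcome, and for such forecasts $\mathsf{smCE}$ equals the expected calibration error (ECE). The same gaps therefore hold for any base measure between $\mathsf{smCE}/2$ and the ECE, including the distance from calibration [BGHN23]. We leave two questions open.

**What is the full trade-off for outcome-aware rules?** We have determined the number of rules needed for a constant ratio. For $21T/\log T\le m\ll T$, however, we only know that the best ratio lies between $\Omega(\sqrt{T/m})$ and $2^{O(T/m)}$. The loss comes from the rounding step in Lemma 7.1.

**Which distributions need long lists?** Fair coins need $\Theta(\sqrt T)$ fixed subsets. The distributions that force $\Omega(T)$ are tailored to the list and are found by counting. It would be useful to identify the property of a class of distributions that determines its threshold.

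## References

- [ALS21] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC 2021.
- [Bár24] I. Bárány. A special balancing game, Victor Grinberg's question. arXiv:2412.08238.
- [Bec81] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1981.
- [BGHN23] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. STOC 2023.
- [BL25] I. Bárány, J. Lim. Balancing games on unbounded sets. arXiv:2512.03273.
- [CLNR26] N. Collina, J. Lu, G. Noarov, A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245.
- [Dav70] B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 1970.
- [ER63] P. Erdős, A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.
- [FRST11] D. Foster, A. Rakhlin, K. Sridharan, A. Tewari. Complexity-based approach to calibration with checking rules. COLT 2011.
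- [GHHUW26] A. Gokul, J. Hartline, L. Hu, J. Ullman, Y. Wu. Truthful calibration measures for sequential prediction. arXiv:2608.21348.
- [HHW25] J. Hartline, L. Hu, Y. Wu. A perfectly truthful calibration measure. arXiv:2508.13100.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.
- [HQYZ24] N. Haghtalab, M. Qiao, K. Yang, E. Zhao. Truthfulness of calibration measures. arXiv:2407.13979.
- [JG26] K. Ji, Q. Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097.
- [KF08] S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, 2008.
- [KN04] S. Kakade, A. Ng. Online bounds for Bayesian algorithms. NIPS 2004.
- [LPRTV05] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, R. Vershynin. Euclidean embeddings in spaces of finite volume ratio via random matrices. *J. Reine Angew. Math.*, 2005.
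- [QZ24] M. Qiao, L. Zheng. On the distance from calibration in sequential prediction. COLT 2024.
- [QZ25] M. Qiao, E. Zhao. Truthfulness of decision-theoretic calibration measures. arXiv:2503.02384.
- [RV08] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.
- [Spe77] J. Spencer. Balancing games. *J. Combin. Theory Ser. B*, 1977.
- [Spe85] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.
- [SSV03] A. Sandroni, R. Smorodinsky, R. Vohra. Calibration with many checking rules. *Math. Oper. Res.*, 2003.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [VTS05] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.

## A Proof of Lemma 6.1

Let $A$ be uniformly random, with rows $A_i$, so that (4) holds with probability at least $0.9$. Let $k=\lfloor cn/L\rfloor$ for a small universal constant $c>0$. Call a unit vector *compressible* if it is within distance $\rho$ of a vector in the unit ball with at most $k$ nonzero entries.

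**Compressible vectors.** Fix $y\in\mathbb R^T$. Since $\mathbb E\langle A_i,y\rangle^4\le3\|y\|_2^4$, the Paley–Zygmund inequality gives $|\langle A_i,y\rangle|\ge\|y\|_2/\sqrt2$ with probability at least $1/12$. By Hoeffding's inequality, this holds for at least $n/24$ rows except with probability $e^{-n/288}$. In that case $|y|_A\ge\|y\|_2/34$.

The $k$-sparse vectors in the unit ball have a $\rho$-net of size at most $(3eT/(k\rho))^k$. The natural logarithm of this size is at most
$$\frac{cn}L\ln\frac{816eKL^{5/2}}c\le\frac n{600}$$
for all $L\ge1$, if $c$ is small enough. So, with probability $1-o(1)$, every net point $y$ has $|y|_A\ge\|y\|_2/34$.

A compressible $z$ is within $2\rho$ of a net point, which has norm at least $1/2$. By (4),
$$|z|_A\ge\frac1{68}-2\rho K\sqrt L=\frac1{136}\ge\delta.$$

**Incompressible vectors.** Fix a nonzero vector from the statement of the lemma, and normalize it to a unit vector $z$. Suppose that $z$ is not compressible. It has at most two distinct nonzero values. One of them, say $a$, must occur $\ell>k/2$ times and satisfy $|a|\sqrt\ell\ge\rho/2$. Otherwise, zeroing the values that occur more than $k/2$ times would show that $z$ is compressible.

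Condition on the entries of $A_i$ outside these $\ell$ coordinates. Then $\langle A_i,z\rangle$ lies in an arithmetic progression with gap $2|a|$, and each value has probability at most $1/\sqrt\ell$. Therefore
$$\Pr\big[|\langle A_i,z\rangle|\le2\delta\big]\le\frac{2\delta/|a|+1}{\sqrt\ell}\le\frac{4\delta}\rho+\sqrt{\frac2k}\le2^{-8L}.$$
The last step uses $k\ge2^{16L+3}$. This holds for large $T$, because $2^{16L}\le T^{0.8}$ and $k=\Omega(T/\log^2T)$.

If $|z|_A<\delta$, then at least half of the rows have $|\langle A_i,z\rangle|\le2\delta$. This has probability at most $2^n\cdot2^{-4Ln}\le8^{-T}$. There are at most $(J+1)3^T\le4^T$ vectors to consider, so some vector fails with probability at most $2^{-T}$. All the required events thus hold together with positive probability. ∎

## B Completeness, Soundness, and the Adversarial Setting

**Proposition B.1.** *Every list is complete and sound in the sense of [HQYZ24]. If its rules ignore the current forecast, a deterministic forecaster achieves $\mathsf{CM}\le2\sqrt T$ on every outcome sequence.*

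*Proof.* For completeness, $\mathsf{CM}(x,x)=0$, and Lemma 5.1 bounds the truthful error on any distribution by $8\sqrt T$.

For soundness, the test $f(p)=1/2-p$ and the coverage condition give $\mathsf{CM}(x,\vec1-x)\ge T/4$. If the outcomes are i.i.d. with mean $\alpha$ and every forecast is $\beta$, the constant tests and coverage give expected error at least $|\alpha-\beta|T/2$.

For the last claim we use defensive forecasting [VTS05]. Let $M_{i,t}=\sum_{s\le t,\,s\in S_i}r_s\phi(p_s)$. The function
$$g_t(p)=\sum_i\mu_i\mathbb 1[t\in S_i]\,\langle M_{i,t-1},\phi(p)\rangle$$
is continuous and is known before step $t$. Predict $1$ if $g_t(1)\ge0$. Otherwise predict $0$ if $g_t(0)\le0$, and a root of $g_t$ if not. In each case $g_t(p_t)r_t\le0$ for both outcomes, so $\sum_i\mu_i\|M_{i,t}\|^2$ grows by at most $2$ per step. By (1) and Jensen's inequality, $\mathsf{CM}\le\sqrt2\cdot\sqrt{2T}=2\sqrt T$. ∎
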